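# The Quantum Tilted Risk and the Limits of Exact Local Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum tilted risk (QTR) was proposed in [arXiv:2508.21369] as a tunable loss for Hamiltonian learning, without a learning guarantee. Its classical counterpart, interaction screening, recovers couplings exactly from the marginal on a finite window, whatever the rest of the system is. We determine how far this property extends to quantum Gibbs states, for a finite-dimensional window whose boundary is coupled to an unknown environment. First, every linear identity that the marginal satisfies for all environments is the sum of a commutator identity and a tilted identity. Second, when the window Hamiltonian is known, either a QTR recovers the temperature exactly or no method does. Third, the same alternative holds for each coefficient of a Pauli Hamiltonian with independent coefficients at known temperature. A coefficient cannot be recovered if a path of anticommuting terms joins its term to the boundary. The negative results hold for almost every sufficiently large environment, including nearest-neighbour chains with site dimension at least 24, and in the Pauli case for almost all coefficients. They concern exact identification; we do not bound the size of the ambiguity.

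## I. Introduction

A loss function recovers a parameter because the data satisfy an equation: the expected gradient vanishes at the true value. To know which losses can work, one must know which equations are available. A classical system in thermal equilibrium satisfies many equations that involve only a finite region and hold regardless of what lies outside it [1]. This is why a classical coupling can be learned exactly from its neighbourhood.

Exponential tilting gives a family of tunable losses [2]. Qiu, Pira and Rebentrost [3] brought it to quantum learning and studied projector-valued hypotheses. With Hamiltonian learning in mind, they also introduced the quantum tilted risk

$$\widetilde R_Q(\gamma,\psi)=\frac1\gamma\log\operatorname{Tr}\big[e^{\gamma H(\psi)}\rho\big],\tag{1}$$

where $\rho$ is the data, $H(\psi)$ is a model Hamiltonian and $\gamma$ is the tilt. They computed its limit as $\gamma\to0$ and left its use in learning open.

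There is good reason to expect much of this proposal. For an Ising model, let $H(\psi)$ consist of the terms touching one spin. Then Eq. (1) is, up to a monotone function, the interaction screening objective [4]. That objective is strictly local, needs no partition function, and is minimized exactly at the true couplings.

In this work we find out when the quantum version has these properties. The answer also limits every possible improvement of the QTR. In the two learning problems below, whatever the QTR misses is not determined by the data, so no other loss, tilt or measurement recovers it.

### A. Related Work on Hamiltonian Learning

Local Hamiltonians can be learned efficiently from their Gibbs states [5–7]. Exact local reconstruction is known for commuting Hamiltonians [8]. For noncommuting Hamiltonians of bounded degree, Chen, Anshu and Nguyen [9] recover a coefficient to accuracy $\varepsilon$ from a ball of radius $O(\beta^4+(\beta+1)\log(1/\varepsilon))$. We ask whether one finite window can serve for every $\varepsilon$. Recent score-matching losses avoid the partition function, but their observables are in general not strictly local [10, 11]. Ref. [12] studies Eq. (1) as an objective for variational circuits.

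The closest earlier work is that of Bairey, Arad and Lindner [13]. They use the exact local identities $\langle[H,A]\rangle=0$ to recover a Hamiltonian up to scale, under a rank condition. We prove a converse to their method. The locality of temperature is studied in Ref. [14]. Jin [15] discusses the freedom to trade temperature against the effective Hamiltonian of a reduced state. Our ambiguity persists when the window Hamiltonian is known and the environment touches only one of its sites. To our knowledge, the classification and the two dichotomies below are new.

Several ingredients have precedents. Proposition 6 uses an infinitesimal form of the principle that traces of words determine a semisimple tuple of matrices up to conjugation [16]; a real-time analogue appears in system identification [17]. We also use interaction algebras [18], a spreading argument from quantum control [19], anticommutation graphs [20], and history states as a tool for simulating Hamiltonians [21, 22].

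### B. Problem Setup and Desiderata

A *window* is a space $\mathcal H=\mathcal H_I\otimes\mathcal H_B$ of finite dimension $D\ge2$, with interior $I$, boundary $B$ and Hamiltonian $H$. An *environment* is a Hermitian operator $W$ on $\mathcal H_B\otimes\mathcal H_E$, where $\mathcal H_E$ is finite-dimensional. For $\beta>0$ put

$$\tau^H_\beta(W)=\operatorname{Tr}_E\,e^{-\beta(H+W)},\qquad \rho^H_\beta(W)=\frac{\tau^H_\beta(W)}{\operatorname{Tr}\tau^H_\beta(W)}.$$

We omit $H$ when it is clear. The learner receives copies of $\rho_\beta(W)$ and does not know $W$.

We want a loss whose minimizer is the true parameter for every environment. An obstruction is a pair of instances with the same marginal and different parameters. If the parameters differ by more than $2\varepsilon$, no algorithm is $\varepsilon$-accurate on both with probability above $1/2$, however many copies it uses.

Our obstructions occur for typical environments in either of two families.

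**Definition 1 (Rich family).** A *rich family* $\mathcal W$ is one of the following real vector spaces:

1. all Hermitian operators on $\mathcal H_B\otimes\mathcal H_E$, with $\dim\mathcal H_E\ge2D^4$;
2. all nearest-neighbour Hamiltonians on a chain consisting of $B$ followed by at least $D^4$ sites of dimension $q\ge24$.

"Almost every" always refers to Lebesgue measure.

### C. Main Contributions

- **Classification of exact local identities.** *Which linear equations does a Gibbs marginal satisfy in every environment?* We associate with $H$ and $B$ an explicit interior operator $K$, the screened Hamiltonian. The formal result is Theorem 8.

  **Theorem 1 (informal).** *An operator has zero expectation in every environment if and only if it is the sum of a commutator $[H,A]$, with $A$ in the interior, and a tilted operator $Ye^{\beta K}$, with $Y$ in an explicit subspace independent of $\beta$.*

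- **A dichotomy for the temperature.** *When does a window determine $\beta$?* The formal results are Theorem 9 and Corollary 12.

  **Theorem 2 (informal).** *Let $H$ be known. If $K\neq0$, the QTR of $K$ recovers $\beta$ exactly in every environment. If $K=0$, then for almost every environment in a rich family, the same marginal arises at a whole interval of temperatures.*

  The second case includes transverse-field Ising and Heisenberg chains of any length, with nonzero couplings and one end site as the boundary.

- **A dichotomy for each coupling.** *Which coefficients can be learned exactly?* The formal result is Theorem 16.

  **Theorem 3 (informal).** *Fix $\beta$ and a Pauli model with independent coefficients. Its terms split into screened and exposed terms. One QTR recovers all screened coefficients in every environment. For almost all coefficients and almost every environment in a rich family, the marginal determines no exposed coefficient. A term that anticommutes with some other term is exposed exactly when a path of anticommuting terms joins it to the boundary.*

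### D. Outline of this Work

Section II defines the screened Hamiltonian. Section III classifies the identities. Sections IV and V treat the temperature and the couplings. Section VI lists open directions. The Appendix contains the construction of chain environments and a finite-sample bound.

## II. Theoretical Foundations

### A. Mathematical Framework

Let $\mathcal B=\mathbf 1\otimes L(\mathcal H_B)$. A prime on an algebra denotes its commutant, so $\mathcal B'$ is the algebra of interior operators. Orthogonality refers to the Hilbert–Schmidt inner product, for which $\operatorname{ad}H=[H,\cdot\,]$ is self-adjoint. We use the following standard facts.

**Fact 1.** A unital $*$-algebra of matrices $\mathcal A$ is unitarily equivalent to $\bigoplus_iM_{d_i}\otimes\mathbf 1_{m_i}$, and $\mathcal A''=\mathcal A$. The orthogonal projection $\mathbb E$ onto $\mathcal A$ preserves adjoints and commutes with left and right multiplication by $\mathcal A$. Every derivation $\mathcal A\to\mathcal A$ equals $[A,\cdot\,]$ for some $A\in\mathcal A$.

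**Fact 2.** A nonzero real-analytic function on $\mathbb R^n$ vanishes only on a null set. A matrix that depends polynomially on real parameters attains its largest rank outside the zero set of some nonzero polynomial. There, the orthogonal projections onto its range and kernel are rational in the parameters.

**Fact 3.** For Hermitian $X,Y$, the Golden–Thompson inequality states that $\operatorname{Tr}[e^Xe^Y]\ge\operatorname{Tr}e^{X+Y}$. If $N\ge0$ and $\Pi$ projects onto $\ker N$, then $e^{X-\Lambda N}\to\Pi e^{\Pi X\Pi}\Pi$ as $\Lambda\to\infty$.

For $A\in\mathcal B'$ we have $[H,A]=[H+W,A]$. This gives the *commutator identities* of Ref. [13]:

$$\operatorname{Tr}\big([H,A]\,\tau^H_\beta(W)\big)=0\ \text{ for all }A\in\mathcal B',\qquad\text{equivalently}\qquad\operatorname{Tr}_B[H,\tau^H_\beta(W)]=0.\tag{2}$$

### B. The Screened Hamiltonian

**Definition 2.** Let $\mathcal A=\mathcal A(H)$ be the algebra generated by the operators $e^{-sH}be^{sH}$, with $b\in\mathcal B$ and $s\in\mathbb R$. It is a unital $*$-algebra. With $\mathbb E$ the orthogonal projection onto it, put

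$$H_0=\mathbb E(H),\qquad K=H-H_0,\qquad\mathcal S=\{X\in\mathcal A:\operatorname{Tr}_B[H,X]=0\}.$$

We call $K$ the *screened Hamiltonian*, and write $\mathcal S_h$ for the Hermitian part of $\mathcal S$. An *interior mode* of frequency $\omega$ is a nonzero $x\in\mathcal B'$ with $[H,x]=\omega x$.

None of these objects depends on $\beta$.

**Lemma 4.**

(a) $K$ is Hermitian, lies in $\mathcal A'\subseteq\mathcal B'$, and commutes with $H$.

(b) $\mathcal A'$ is spanned by the interior modes, and $K=0$ if and only if they all have frequency zero.

(c) The Hamiltonian $H_0$ has the same $\mathcal A$ and $\mathcal S$ as $H$, and its screened Hamiltonian is zero. For every environment, $\tau^{H_0}_\beta(W)$ is a positive definite element of $\mathcal S$, and

$$\tau^H_\beta(W)=e^{-\beta K}\,\tau^{H_0}_\beta(W).\tag{3}$$

*Proof.* (a) The algebra $\mathcal A$ is invariant under conjugation by $e^{sH}$, hence under $\operatorname{ad}H$. So for $X\in\mathcal A$ we have $[K,X]=[H,X]-\mathbb E([H,X])=0$. In particular $K$ commutes with $H_0$, and hence with $H$.

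(b) An operator $x$ commutes with $\mathcal A$ exactly when $e^{sH}xe^{-sH}\in\mathcal B'$ for all $s$. Thus

$$\mathcal A'=\{x:(\operatorname{ad}H)^jx\in\mathcal B'\text{ for }0\le j<D^2\}\tag{4}$$

is the largest $\operatorname{ad}H$-invariant subspace of $\mathcal B'$, which is the span of the interior modes. Finally, $K=0$ means $H\in\mathcal A''$, that is, $H$ commutes with $\mathcal A'$.

(c) The operator $K$ commutes with $\mathcal A$ and with $W$. This gives the first sentence and Eq. (3). The positive definite operator $e^{-\beta(H_0+W)}$ lies in $\mathcal A\otimes L(\mathcal H_E)$, so its partial trace lies in $\mathcal A$. By Eq. (2) for $H_0$, it lies in $\mathcal S$. ∎

## III. Exact Local Identities of Gibbs Marginals

Lemma 4 places every marginal in $e^{-\beta K}\mathcal S$. We now show that there is no further linear constraint. The idea is to use the environment as a clock that applies boundary operators at chosen imaginary times.

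Fix Hermitian operators $g_0=\mathbf 1,g_1,g_2$ that generate $\mathcal B$, and put $k=2D^2$. A *ring environment* is an operator $\sum_{\alpha=0}^2g_\alpha\otimes F_\alpha$ on $\mathcal H_B\otimes\mathbb C^k$. Here each $F_\alpha$ is Hermitian, and its $(i,j)$ entry vanishes unless $i-j\in\{0,\pm1\}$ modulo $k$.

**Lemma 5 (Loop identity).** Suppose $\operatorname{Tr}[O\tau_\beta(W)]=0$ for every ring environment. Put $G=H+\eta O$ and $b(s)=e^{-sG}be^{sG}$. Then for all $b_j\in\{g_0,g_1,g_2\}$ and $s_j\in\mathbb R$,

$$\partial_\eta\big|_{\eta=0}\operatorname{Tr}\big[b_1(s_1)\cdots b_k(s_k)\,e^{-\beta G}\big]=0.\tag{5}$$

*Proof.* We have

$$\partial_\eta\big|_0\operatorname{Tr}e^{-\beta(G+W)}=-\beta\operatorname{Tr}\big[Oe^{-\beta(H+W)}\big].$$

This is entire in $W$ and vanishes on the real space of ring environments. It therefore vanishes on their complex span, which contains

$$W(z)=\sum_{j=1}^k u_j\,\mathbf 1\otimes|j\rangle\langle j|+\sum_{j=2}^kb_j\otimes|j-1\rangle\langle j|+z\,b_1\otimes|k\rangle\langle1|$$

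for all real $u_j$ and $z$. Only one term of the Dyson series contributes to the $(1,k)$ block of $e^{-\beta(G+W(0))}$. Hence

$$\begin{aligned}\partial_z\big|_0\operatorname{Tr}e^{-\beta(G+W(z))}&=-\beta\operatorname{Tr}\big[b_1\langle1|e^{-\beta(G+W(0))}|k\rangle\big]\\&=(-1)^k\beta\int_\Sigma e^{-\sum_ju_jt_j}\operatorname{Tr}\big[b_1e^{-t_1G}\cdots b_ke^{-t_kG}\big]\,dt,\end{aligned}$$

where $\Sigma=\{t\ge0:\sum_jt_j=\beta\}$.

Let $f(t)$ be the $\eta$-derivative at zero of the last trace. We have shown that $f$ integrates to zero on $\Sigma$ against every real exponential. By Stone–Weierstrass, $f=0$ on $\Sigma$. By analyticity, $f=0$ on the whole hyperplane $\sum_jt_j=\beta$. Taking $t_j=s_{j+1}-s_j$ for $j<k$ and $t_k=\beta+s_1-s_k$ gives Eq. (5). ∎

**Proposition 6.** If $K=0$, then for every $\beta>0$ the operators $\tau_\beta(W)$ of ring environments span $\mathcal S$.

*Proof.* They lie in $\mathcal S\subseteq\mathcal A$, and the form $\operatorname{Tr}[XY]$ is nondegenerate on $\mathcal A$. So it suffices to take $O\in\mathcal A$ annihilating all of them, and to show that $O=[A,H]$ with $A\in\mathcal B'$. Such an operator annihilates $\mathcal S$.

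Work to first order in $\eta$, that is, in the algebra $\mathcal A\oplus\eta\mathcal A$ with $\eta^2=0$. It contains $G$ because $H\in\mathcal A$. Let $\mathcal T$ be the complex subalgebra generated by all $g_\alpha(s)$.

The spans of products of $j$ generators increase with $j$, strictly until they stabilize. Since $\dim\mathcal T\le k$, products of $k$ generators span $\mathcal T$. Lemma 5 thus gives

$$\text{the coefficient of }\eta\text{ in }\operatorname{Tr}[Te^{-\beta G}]\text{ is zero for every }T\in\mathcal T.\tag{6}$$

*Step 1: $\mathcal T$ is the graph of a derivation.* Setting $\eta=0$ maps $\mathcal T$ onto $\mathcal A$. Suppose $\eta Y\in\mathcal T$. Multiplying by a preimage of $Y^\dagger$ gives $\eta Y^\dagger Y\in\mathcal T$. By Eq. (6), $\operatorname{Tr}[Y^\dagger Ye^{-\beta H}]=0$, so $Y=0$. Hence

$$\mathcal T=\{X+\eta\,\partial X:X\in\mathcal A\}$$

for a linear map $\partial$. Closure under products says that $\partial$ is a derivation, so $\partial=[A,\cdot\,]$ by Fact 1. Since $g_\alpha(0)=g_\alpha\in\mathcal T$, we have $\partial g_\alpha=0$. Thus $A\in\mathcal B'$.

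*Step 2: $\Gamma=O-\partial H$ commutes with $\mathcal A$.* The algebra $\mathcal T$ is invariant under conjugation by $e^{sG}$, hence under $\operatorname{ad}G$. Applying $\operatorname{ad}G$ to $X+\eta\,\partial X$ gives

$$\partial[H,X]=[O,X]+[H,\partial X].$$

Comparison with the Leibniz rule gives $[\Gamma,X]=0$.

*Step 3: $\Gamma=0$.* For $X\in\mathcal A$, take $T=(X+\eta\,\partial X)\,e^{\beta(H+\eta\,\partial H)}\in\mathcal T$. By Step 2,

$$Te^{-\beta G}=(X+\eta\,\partial X)(\mathbf 1-\beta\eta\Gamma).$$

Since $\partial X$ is a commutator, its trace is zero. Equation (6) gives $\operatorname{Tr}[X\Gamma]=0$. Taking $X=\Gamma^\dagger$ shows that $O=\partial H=[A,H]$. ∎

When $K=0$, call $W\in\mathcal W$ *regular* at $\beta$ if the differential of $\tau_\beta:\mathcal W\to\mathcal S_h$ at $W$ is onto.

**Proposition 7.** If $K=0$, $\beta>0$ and $\mathcal W$ is rich, then almost every $W\in\mathcal W$ is regular at $\beta$.

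*Proof.* The minors of the differential are analytic in $W$. By Fact 2, one regular point suffices.

By Proposition 6 there are ring environments $W_1,\dots,W_r$, with $r\le D^2$, whose operators $\tau_\beta(W_i)$ form a basis of $\mathcal S_h$. In the first rich family, take $W(c)=\bigoplus_i(W_i+c_i\mathbf 1)$, padded with a zero block. This fits because $rk\le2D^4$. At $c=0$ we have $\partial_{c_i}\tau_\beta(W(c))=-\beta\tau_\beta(W_i)$, so $W(0)$ is regular.

Appendix A simulates this environment by a chain, which settles the second family. ∎

**Theorem 8 (Classification of exact local identities).** Fix $H$, $\beta>0$ and a rich family $\mathcal W$. For an operator $O$ on the window, the following are equivalent.

(i) $\operatorname{Tr}[O\rho_\beta(W)]=0$ for every environment.

(ii) $\operatorname{Tr}[O\rho_\beta(W)]=0$ on a subset of $\mathcal W$ of positive measure.

(iii) $O=Ye^{\beta K}+[H,A]$ for some $Y\in\mathcal A^\perp$ and $A\in\mathcal B'$.

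*Proof.* Equations (2) and (3) show that (iii) implies (i), which implies (ii).

Assume (ii). By Fact 2 the identity holds on all of $\mathcal W$. By Proposition 7 for $H_0$, the operators $\tau^{H_0}_\beta(W)$ cover a nonempty open subset of $\mathcal S_h$. So Eq. (3) shows that $Oe^{-\beta K}$ annihilates $\mathcal S$.

The annihilator of an intersection is the sum of the annihilators. Hence $Oe^{-\beta K}=Y+[H,A_0]$ with $Y\in\mathcal A^\perp$ and $A_0\in\mathcal B'$. By Lemma 4(a), statement (iii) holds with $A=A_0e^{\beta K}$. ∎

Thus the temperature enters exact local identities only through the tilt $e^{\beta K}$.

## IV. Learning the Temperature

**Theorem 9 (Dichotomy for the temperature).** Fix $H$ and $\beta>0$.

(a) Suppose $K\ne0$, equivalently that some interior mode has nonzero frequency. For every environment and every tilt $\gamma>0$, the risk

$$\psi\mapsto\frac1\gamma\log\operatorname{Tr}\big[e^{\gamma\psi K}\rho_\beta(W)\big]$$

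has the unique minimizer $\psi=\beta/\gamma$ on $\mathbb R$.

(b) Suppose $K=0$, and let $\mathcal W$ be rich. For almost every $W\in\mathcal W$ there are an open interval $J\ni\beta$ and a smooth path $W_{\beta'}\in\mathcal W$, with $W_\beta=W$, such that

$$\rho_{\beta'}(W_{\beta'})=\rho_\beta(W)\qquad\text{for all }\beta'\in J.$$

*Proof.* (a) Put $\sigma=\tau^{H_0}_\beta(W)$. By Eq. (3), the risk is a strictly increasing function of $\operatorname{Tr}[e^{(\gamma\psi-\beta)K}\sigma]$. This trace is strictly convex in $\psi$, because $\sigma>0$ and $K\ne0$. Its derivative at $\psi=\beta/\gamma$ is $\gamma\operatorname{Tr}[K\sigma]$, which vanishes because $K\perp\mathcal A$.

(b) The smooth map $(\beta',W')\mapsto\tau_{\beta'}(W')$ takes values in $\mathcal S_h$, which does not depend on $\beta'$. At a regular $W$, the implicit function theorem solves $\tau_{\beta'}(W')=\tau_\beta(W)$ for $W'$. Apply Proposition 7. ∎

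**Remark.** In a small window the ambiguity can be large. Take $H=\frac12(X_1X_2+Y_1Y_2)$ and $W=\frac g2(X_2X_3+Y_2Y_3)$. By the Jordan–Wigner transformation, the marginal on qubits 1 and 2 depends only on $\tanh(\beta r/2)/r$, where $r=\sqrt{1+g^2}$. A change of $g$ can therefore hide any increase of $\beta$.

The proof of (b) also gives a converse to the method of Ref. [13]. When $\mathcal A$ is the full algebra, the commutator identities are the only constraints on nearby Hamiltonians.

**Corollary 10.** Suppose $\mathcal A=L(\mathcal H)$ and $W\in\mathcal W$ is regular at $\beta$. Put $\rho=\rho^H_\beta(W)$. For every Hermitian $H'$ close enough to $H$,

$$\rho=\rho^{H'}_\beta(W')\text{ for some }W'\in\mathcal W\iff\operatorname{Tr}_B[H',\rho]=0.$$

*Proof.* Necessity is Eq. (2). For sufficiency, the implicit function theorem gives $W'$ such that $X=\tau^{H'}_\beta(W')-\tau^H_\beta(W)$ is orthogonal to $\mathcal S_h$. On Hermitian matrices orthogonal to $\mathcal S_h$, the map $\operatorname{Tr}_B[H,\cdot\,]$ is injective. So is $\operatorname{Tr}_B[H',\cdot\,]$ for $H'$ near $H$. The latter annihilates $X$, by Eq. (2) and the hypothesis. Hence $X=0$. ∎

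The full algebra is easy to obtain.

**Lemma 11.** Let the window be a nearest-neighbour chain on sites $1,\dots,R$, with $B=\{R\}$ and arbitrary on-site terms. Suppose each bond has the form $\sum_\nu u_\nu\otimes v_\nu$, where the $v_\nu$ are traceless and linearly independent and the $u_\nu$ generate all operators on the left site. Then $\mathcal A=L(\mathcal H)$.

*Proof.* Suppose $\mathcal A$ contains all operators on sites $j+1,\dots,R$. For a unitary $U$ on site $j+1$, we have $H-UHU^\dagger=[H,U]U^\dagger\in\mathcal A$. Average over Haar-random $U$ and subtract the operators on sites $j+1,\dots,R$. This shows that the bond $(j,j+1)$ lies in $\mathcal A$. Multiplying it by an operator on site $j+1$ and averaging again isolates each $u_\nu$. So $\mathcal A$ contains all operators on site $j$, and induction finishes the proof. ∎

This covers XY and Heisenberg chains with nonzero couplings. For the transverse-field Ising chain with nonzero couplings and fields, the same step gives $Z_j\in\mathcal A$. Then $[H,Z_j]\propto Y_j$ completes the site.

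We obtain a statement about ordinary lattice systems.

**Corollary 12 (Generic chains).** Fix $q\ge24$, $R\ge2$, $\beta>0$ and $L\ge R+q^{4R}$. For almost every nearest-neighbour Hamiltonian $\sum_{j<L}h_{j,j+1}$ on $L$ sites of dimension $q$, the following holds for all $\lambda$ near $1$. Some nearest-neighbour Hamiltonian on the same sites has terms $\lambda h_{j,j+1}$ for $j<R$ and has exactly the same Gibbs marginal on sites $1,\dots,R$ at inverse temperature $\beta$.

*Proof.* Put $H=\sum_{j<R}h_{j,j+1}$ and let $W$ be the remaining terms. Lemma 11 gives one $H$ with $\mathcal A'=\mathbb C\mathbf 1$. By Eq. (4) and Fact 2, this holds for almost every $H$, and then $K=0$. Apply Theorem 9(b) to the second rich family, and use Fubini's theorem. The required Hamiltonian is $\lambda H+\lambda W_{\lambda\beta}$. ∎

## V. Learning Pauli Hamiltonians

Now the window consists of qubits, $B$ is a subset of them, and $\beta$ is known. The model is

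$$H(\phi)=\sum_a\phi_aP_a,$$

with known, distinct, non-identity Pauli strings $P_a$ and unknown real coefficients. For a set of terms $S$, write $H_S(\phi)=\sum_{a\in S}\phi_aP_a$.

**Definition 3 (Screened and exposed terms).** Join two terms when they anticommute, and call the connected components *clusters*. Let $C$ be the union of the clusters that contain a term acting nontrivially on $B$. Let $\mathcal M(\phi)$ be the algebra generated by $\mathcal B$ and $H_C(\phi)$. A term is *screened* if it is orthogonal to $\mathcal M(\phi)$ for all $\phi$, and *exposed* otherwise.

Terms outside $C$ commute with $\mathcal M(\phi)$. Three rules follow.

1. Every term in $C$ is exposed, since $\operatorname{Tr}[P_aH_C(\phi)]=D\phi_a$.
2. A term outside $C$ that anticommutes with another term $P_b$ is screened. Conjugation by $P_b$ negates it and fixes $\mathcal M(\phi)$ pointwise.
3. A term that is not proportional to a product of terms in $C$ and Pauli strings on $B$ is screened, since $\mathcal M(\phi)$ lies in the span of those products.

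The remaining terms commute with every term and can be of either kind. In the model $\{Z_1Z_B,\,Z_1\}$, the term $Z_1$ is exposed. In the model $\{X_1Z_B,\,Y_1Z_B,\,Z_0Z_1Z_B,\,Z_0\}$, the term $Z_0$ is screened.

The next two lemmas show that, for almost all coefficients, the exposed terms together have zero screened Hamiltonian.

**Lemma 13.** For almost every $\phi$, every interior mode of $H_C(\phi)$ has frequency zero. Consequently $\mathcal A(H_C(\phi))=\mathcal M(\phi)$.

*Proof.* Write $\mathcal L_\phi=\operatorname{ad}H_C(\phi)$. By Eq. (4) and Fact 2, the projection onto the span of the interior modes is rational in $\phi$ on an open set $\Omega$ of full measure. So is the sum of the squared frequencies, counted with multiplicity. It suffices to show that this sum vanishes on one open box.

Choose a small box around a point of $\Omega$ with the largest number of distinct frequencies. On this box each frequency $\omega(\phi)$ is smooth and has a smooth normalized mode $x(\phi)$. The Hellmann–Feynman formula gives

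$$\frac{\partial\omega}{\partial\phi_a}=\operatorname{Tr}\big(x^\dagger[P_a,x]\big)\quad(a\in C),\qquad\omega=\sum_{a\in C}\phi_a\frac{\partial\omega}{\partial\phi_a}.\tag{7}$$

If $P_a$ acts nontrivially on $B$, the trace vanishes, because $x$ is the identity on $B$.

Suppose now that $\omega$ is independent of $\phi_a$ on the box, with $a\in C$, and that $P_b$ anticommutes with $P_a$. We claim that $\omega$ is independent of $\phi_b$.

Fix $\phi$ in the box. The polynomial $t\mapsto\det(\mathcal L_\phi+t\operatorname{ad}P_a-\omega(\phi))$ vanishes for small $t$, hence for all $t$. Choose unit null vectors $x_t$, and let $x_\infty$ be a limit point as $t\to\infty$. Dividing the null equation by $t$ gives $[P_a,x_\infty]=0$. Let $\Pi$ project onto $\ker\operatorname{ad}P_a$. Applying $\Pi$ to the null equation removes the term containing $t$, and in the limit

$$\Pi\mathcal L_\phi\Pi\,x_\infty=\omega(\phi)\,x_\infty.$$

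If $y$ commutes with $P_a$, then $[P_b,y]$ anticommutes with $P_a$. So $\Pi(\operatorname{ad}P_b)\Pi=0$, and $\Pi\mathcal L_\phi\Pi$ does not depend on $\phi_b$. As $\phi_b$ varies, the continuous function $\omega$ stays in a fixed finite set. This proves the claim.

Following paths from the boundary, we find that $\omega$ is independent of every $\phi_a$ with $a\in C$. By Eq. (7), $\omega=0$. Lemma 4(b) now gives $H_C(\phi)\in\mathcal A(H_C(\phi))$, so the two algebras coincide. ∎

**Lemma 14.** An exposed term outside $C$ belongs to $\mathcal M(\phi)$ for almost every $\phi$.

*Proof.* A fixed finite list of words in $g_0,g_1,g_2,H_C(\phi)$ spans $\mathcal M(\phi)$. By Fact 2, the projection $\mathbb E_\phi$ onto $\mathcal M(\phi)$ is rational outside the zero set of a nonzero polynomial. Denote its entries in the Pauli basis by the rational functions

$$e_{PQ}(\phi)=D^{-1}\operatorname{Tr}[P\,\mathbb E_\phi(Q)].$$

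They are bounded by $1$ in absolute value.

*Step 1: if $Q$ is a term outside $C$, then $e_{QQ}$ is constant.* Write $\mathcal M(\phi)=\bigoplus_iM_{d_i}\otimes\mathbf 1_{m_i}$. Since $Q$ commutes with this algebra, $Q=\bigoplus_i\mathbf 1\otimes Q_i$ with $Q_i^2=\mathbf 1$. Therefore

$$e_{QQ}=D^{-1}\sum_id_i(\operatorname{Tr}Q_i)^2/m_i.$$

All of $d_i$, $m_i$ and $|\operatorname{Tr}Q_i|$ are integers at most $D$. So this rational function takes finitely many values and is constant.

*Step 2: the constant is $0$ or $1$.* Put $\phi_a(t)=t^{w_a}$, with the $w_a$ linearly independent over $\mathbb Q$. As $t\to\infty$, every nonzero polynomial is asymptotic to one of its monomials. Hence each bounded function $e_{PQ}(\phi(t))$ has a limit $e^\infty_{PQ}$. This limit is nonzero only if the numerator and denominator have the same leading monomial. In either case, it is unchanged when the signs of some $\phi_a(t)$ are flipped.

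Conjugation by a Pauli string $U$ preserves $\mathcal B$ and flips the signs of some coefficients, giving a vector $\phi^U$. If $P\ne Q$, choose $U$ to commute with exactly one of them. Then $e_{PQ}(\phi^U)=-e_{PQ}(\phi)$, so $e^\infty_{PQ}=0$. The matrix $e^\infty$ is a limit of projections and is diagonal. Its entries are therefore $0$ or $1$.

If $e_{QQ}=0$, then $Q$ is orthogonal to every word for almost all $\phi$, and by continuity for all $\phi$. In that case $Q$ is screened. An exposed $Q$ thus has $e_{QQ}=1$, which means $Q\in\mathcal M(\phi)$. ∎

For the positive direction we extend the argument of Ref. [4] to noncommuting terms. For a set of terms $S$, put

$$\Phi(\psi)=\operatorname{Tr}\big[e^{\beta H_S(\psi)}\rho^{H(\phi)}_\beta(W)\big].$$

Then $\beta^{-1}\log\Phi$ is the QTR of the model $H_S$ at tilt $\gamma=\beta$.

**Lemma 15 (Screening inequality).** Suppose the terms in $S$ commute with $\mathcal B$ and with all terms outside $S$. Put $\sigma=\rho_\beta^{H(\phi)-H_S(\phi)}(W)$, and suppose $\operatorname{Tr}[P_a\sigma]=0$ for $a\in S$. Then, with $\Delta=H_S(\psi)-H_S(\phi)$,

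$$\Phi(\psi)\ge\Phi(\phi)\left(1+\frac{\beta^2\operatorname{Tr}[\sigma\Delta^2]}{2+\beta\|\Delta\|}\right).\tag{8}$$

*Proof.* The terms in $S$ commute with $\sigma$, and the marginal equals $\Phi(\phi)\,e^{-\beta H_S(\phi)}\sigma$. By Golden–Thompson,

$$\frac{\Phi(\psi)}{\Phi(\phi)}=\operatorname{Tr}\big[e^{\beta H_S(\psi)}e^{-\beta H_S(\phi)+\log\sigma}\big]\ge\operatorname{Tr}\big[e^{\beta\Delta}\sigma\big].$$

Now use $e^x\ge1+x+x^2/(2+|x|)$ and $\operatorname{Tr}[\Delta\sigma]=0$. ∎

**Theorem 16 (Dichotomy for Pauli coefficients).** Fix $\beta>0$, and let $S$ be the set of screened terms.

(a) For every $\phi$ and every environment, the QTR of $H_S(\psi)$ at tilt $\gamma=\beta$ has the unique minimizer $\psi=(\phi_a)_{a\in S}$.

(b) Let $\mathcal W$ be rich, and let $\phi^\lambda$ be $\phi$ with every exposed coefficient multiplied by $\lambda$. For almost every $\phi$ and almost every $W\in\mathcal W$, there are an open interval $J\ni1$ and environments $W^\lambda\in\mathcal W$ such that

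$$\rho_\beta^{H(\phi^\lambda)}(W^\lambda)=\rho_\beta^{H(\phi)}(W)\qquad\text{for all }\lambda\in J.$$

*Proof.* Put $H_{\rm ex}=H(\phi)-H_S(\phi)$. By Lemma 14, $H_{\rm ex}\in\mathcal M(\phi)$ for almost every $\phi$. Screened terms commute with $\mathcal B$ and with the terms in $C$. By Lemma 14 they also commute with the other exposed terms.

(a) For almost every $\phi$, the state $\sigma$ of Lemma 15 lies in $\mathcal M(\phi)$. Hence $\operatorname{Tr}[P_a\sigma]=0$ for $a\in S$. By continuity this holds for every $\phi$. Equation (8) applies, and $\operatorname{Tr}[\sigma\Delta^2]>0$ unless $\Delta=0$.

(b) The operator $H_{\rm ex}-H_C(\phi)$ commutes with $\mathcal B$ and with $H_C(\phi)$. So Lemma 13 gives, for almost every $\phi$,

$$\mathcal A(H_{\rm ex})=\mathcal A(H_C(\phi))=\mathcal M(\phi)\ni H_{\rm ex}.$$

The screened Hamiltonian of $H_{\rm ex}$ is therefore zero. Apply Theorem 9(b) to $H_{\rm ex}$ and put $W^\lambda=\lambda W_{\lambda\beta}$. Then

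$$\tau_\beta^{H(\phi^\lambda)}(W^\lambda)=e^{-\beta H_S(\phi)}\,\tau^{H_{\rm ex}}_{\lambda\beta}(W_{\lambda\beta}),$$

which after normalization does not depend on $\lambda$. ∎

**Remark.** If $B$ is empty, every term is screened, so the QTR identifies any Pauli Hamiltonian from its full Gibbs state. Suppose instead that the anticommutation graph is connected and that a single qubit on which some term acts is coupled to an unknown environment. Then every term is exposed. This conclusion survives any promise of weak coupling, because part (b) includes environments of arbitrarily small norm.

On the screened side, exact identification comes with the usual statistical rate.

**Proposition 17 (Sample complexity).** Let $S$ be the set of screened terms, or one cluster outside $C$ with at least two terms. Put $m=|S|\ge1$ and assume $|\phi_a|\le1$ on $S$. Let $\kappa>0$ be the least eigenvalue of $(\operatorname{Re}\operatorname{Tr}[\sigma P_aP_b])_{a,b\in S}$, with $\sigma$ as in Lemma 15. Minimizing an empirical estimate of $\Phi$ recovers the coefficients in $S$ to Euclidean error $\varepsilon$, with probability at least $1-\delta$, from

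$$n=e^{O((1+\beta)m)}\left\lceil\frac{\log(2/\delta)}{(\kappa\beta\varepsilon)^2}\right\rceil$$

single-copy measurements. If $S$ is a cluster of the second kind in which no two terms have the same set of neighbours, then $\kappa=1$ in every environment.

The proof is in Appendix B.

## VI. Concluding Thoughts and Open Directions

For a window with an unknown environment, the quantum tilted risk of Ref. [3] recovers every Pauli coefficient that any method can recover exactly in all instances. The same holds for the temperature when the window Hamiltonian is known. Generic noncommuting chains fall on the negative side of this division. For them, unless more is known about the environment, arbitrary accuracy requires a growing window, as in Ref. [9].

Three questions remain. First, the implicit function theorem gives no estimate of the interval $J$, and it would be useful to relate its length to distance in the anticommutation graph. Second, our chain environments are exponentially longer than the window and have site dimension at least 24. We do not know whether Corollary 12 holds for nearest-neighbour qubit chains. Third, we let the coefficients and the environment vary freely. A promise such as translation invariance removes this freedom, and our negative results do not cover that case.

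## VII. Appendix

### A. Chain Environments

We complete the proof of Proposition 7. Let $\sum_\alpha g_\alpha\otimes F_\alpha$ be the direct sum of the ring environments $W_1,\dots,W_r$.

Fold each ring by giving its basis vector $j$ the position $\min(j,k+1-j)$, and place the folded rings side by side. The environment space becomes $\mathbb C^\ell\otimes\mathbb C^2$, with $\ell=rD^2\le D^4$ positions. Each $F_\alpha$ changes the position by at most one and never moves between rings.

*Pointer tracks.* A track with register $\mathbb C^p$ has $\ell$ sites, each with space $\mathbb C^p\oplus\mathbb C|{\triangleright}\rangle\oplus\mathbb C|{\triangleleft}\rangle$. Its legal states are spanned by the strings $\triangleright\cdots\triangleright\,v\,\triangleleft\cdots\triangleleft$, where $v\in\mathbb C^p$ is the *pointer*. They form a copy of $\mathbb C^\ell\otimes\mathbb C^p$.

The legal space is the kernel of a sum of nearest-neighbour projectors. These penalize $\triangleleft$ on the first site, $\triangleright$ on the last site, and every adjacent pair other than $\triangleright\triangleright$, $\triangleright v$, $v\triangleleft$ and $\triangleleft\triangleleft$.

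We use two tracks. The first has $p=2$ and stores the folded environment. On its legal space, $F_\alpha=\sum_{j<\ell}F_{\alpha,j}$. Here $F_{\alpha,j}$ is a Hermitian operator on sites $j,j+1$ that changes the register, or exchanges the patterns $v\triangleleft$ and $\triangleright v$ within a ring. It preserves the legal space. The second track has $p=4$, with register basis $|{*}\rangle,|0\rangle,|1\rangle,|2\rangle$. The site dimension is $4\cdot6=24$.

*A messenger.* The second pointer travels from site $\ell$ to site $1$ and weakly measures the $F_\alpha$ on its way. For $\theta>0$ define the unitaries

$$U_j=\exp\Big(\theta\sum_\alpha F_{\alpha,j}\otimes\big(|\alpha\rangle\langle *|-|{*}\rangle\langle\alpha|\big)\Big).$$

Let $N$ be the sum of the following positive semidefinite nearest-neighbour terms:

- the penalties of both tracks;
- the projector onto the register states $|0\rangle,|1\rangle,|2\rangle$ of the second track at site $\ell$;
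- for each bond $(j,j+1)$, the operator $\begin{pmatrix}\mathbf 1&-U_j\\-U_j^\dagger&\mathbf 1\end{pmatrix}$ on the second-track patterns $v\triangleleft$ and $\triangleright v$, extended by zero.

The kernel of $N$ is the range of the history-state isometry

$$V\xi=\ell^{-1/2}\sum_{j=1}^{\ell}|j\rangle\otimes U_jU_{j+1}\cdots U_{\ell-1}\big(\xi\otimes|{*}\rangle\big),\qquad\xi\in\mathbb C^\ell\otimes\mathbb C^2,$$

where $|j\rangle$ is the position of the second pointer. Let $M_\alpha=|\alpha\rangle\langle *|+|{*}\rangle\langle\alpha|$ act on the second track at site $1$. Expanding in $\theta$ gives

$$V^\dagger M_\alpha V=\frac{2\theta}{\ell}\big(F_\alpha+O(\theta)\big).$$

*Regularity.* Consider the nearest-neighbour environment

$$W_{\theta,\Lambda}=\Lambda N+\frac{\ell}{2\theta}\sum_\alpha g_\alpha\otimes M_\alpha.$$

Let $n_i$ count the first-track pointers on the sites of ring $i$. It is a sum of on-site terms and commutes with $H+W_{\theta,\Lambda}$. Also $n_iV=V\Pi_i$, where $\Pi_i$ projects onto ring $i$. The derivative of $\tau_\beta$ at $W_{\theta,\Lambda}$ in the direction $n_i$ is

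$$-\beta\operatorname{Tr}_E\big[n_i\,e^{-\beta(H+W_{\theta,\Lambda})}\big].$$

Let $\Lambda\to\infty$, using Fact 3, and then let $\theta\to0$. The derivative tends to $-\beta\tau_\beta(W_i)$. These limits form a basis of $\mathcal S_h$. So the derivatives form a basis for some small $\theta$ and large $\Lambda$, and this $W_{\theta,\Lambda}$ is regular.

If $q>24$, add to $N$ an on-site penalty for the extra levels. If the chain has more than $\ell$ sites, leave the others uncoupled, which multiplies $\tau_\beta$ by a constant. ∎

### B. Proof of Proposition 17

For the set of screened terms, the hypotheses of Lemma 15 were checked in Theorem 16. For a cluster, each $P_a$ anticommutes with some $P_b$ that commutes with $\sigma$, so $\operatorname{Tr}[P_a\sigma]=0$. If $P_a$ and $P_b$ have different neighbours, some term of the cluster anticommutes with $P_aP_b$, so $\operatorname{Tr}[\sigma P_aP_b]=0$. This proves the claim about $\kappa$.

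Expand $e^{\beta H_S(\psi)}=\sum_Qc_Q(\psi)Q$ over the at most $2^m$ Pauli strings generated by $S$. The $\ell_1$ norm of Pauli coefficients is submultiplicative. For $\psi\in[-1,1]^m$ this gives

$$\sum_Q|c_Q(\psi)-c_Q(\phi)|\le\beta e^{\beta m}\sqrt m\,\|\psi-\phi\|_2,$$

where $\phi$ is restricted to $S$.

Measure each $Q$ on $\lceil2\zeta^{-2}\log(2^{m+1}/\delta)\rceil$ copies. By Hoeffding's inequality, all empirical means are within $\zeta$ of their expectations with probability at least $1-\delta$. Substitute these means into $\Phi$, and let $\hat\phi$ minimize the result on $[-1,1]^m$.

Put $d=\|\hat\phi-\phi\|_2$. Use Eq. (8) with $\Phi(\phi)\ge e^{-\beta m}$ and $\|\Delta\|\le2m$, and then the minimality of $\hat\phi$:

$$\frac{e^{-\beta m}\kappa\beta^2d^2}{2+2\beta m}\le\Phi(\hat\phi)-\Phi(\phi)\le\zeta\beta e^{\beta m}\sqrt m\,d.$$

Taking $\zeta=\kappa\beta\varepsilon\,e^{-2\beta m}/\big(\sqrt m\,(2+2\beta m)\big)$ gives $d\le\varepsilon$ and the stated number of copies. ∎

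## References

[1] O. E. Lanford and D. Ruelle, Observables at infinity and states with short range correlations in statistical mechanics, Commun. Math. Phys. **13**, 194 (1969).

[2] T. Li, A. Beirami, M. Sanjabi, and V. Smith, On tilted losses in machine learning: Theory and applications, J. Mach. Learn. Res. **24** (2023).

[3] Y. Qiu, L. Pira, and P. Rebentrost, Quantum learning with tunable loss functions, arXiv:2508.21369 (2025).

[4] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, Interaction screening: Efficient and sample-optimal learning of Ising models, NeurIPS (2016).

[5] A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, Sample-efficient learning of interacting quantum systems, Nat. Phys. **17**, 931 (2021).

[6] J. Haah, R. Kothari, and E. Tang, Optimal learning of quantum Hamiltonians from high-temperature Gibbs states, FOCS (2022).

[7] A. Bakshi, A. Liu, A. Moitra, and E. Tang, Learning quantum Hamiltonians at any temperature in polynomial time, STOC (2024).

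[8] A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, Efficient learning of commuting Hamiltonians on lattices, online note (2021).

[9] C.-F. Chen, A. Anshu, and Q. T. Nguyen, Learning quantum Gibbs states locally and efficiently, arXiv:2504.02706 (2025).

[10] S. Shukla, A. Jayakumar, and A. Y. Lokhov, Operator score matching for learning quantum Hamiltonians, arXiv:2609.25246 (2026).

[11] Y. Dong and J. Leng, Quantum score matching with applications to learning thermal states, arXiv:2609.28391 (2026).

[12] Y. Qiu, J. Lumbreras, X. Li, and P. Rebentrost, Quantum tilted loss in variational optimization: Theory and applications, arXiv:2605.02850 (2026).

[13] E. Bairey, I. Arad, and N. H. Lindner, Learning a local Hamiltonian from local measurements, Phys. Rev. Lett. **122**, 020504 (2019).

[14] M. Kliesch, C. Gogolin, M. J. Kastoryano, A. Riera, and J. Eisert, Locality of temperature, Phys. Rev. X **4**, 031019 (2014).

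[15] J. Jin, Temperature–Hamiltonian ambiguity in strong-coupling quantum equilibrium, arXiv:2609.33389 (2026).

[16] C. Procesi, The invariant theory of $n\times n$ matrices, Adv. Math. **19**, 306 (1976).

[17] D. Burgarth and K. Yuasa, Quantum system identification, Phys. Rev. Lett. **108**, 080502 (2012).

[18] S. Bravyi and M. Vyalyi, Commutative version of the local Hamiltonian problem and common eigenspace problem, Quantum Inf. Comput. **5**, 187 (2005).

[19] D. Burgarth and V. Giovannetti, Full control by locally induced relaxation, Phys. Rev. Lett. **99**, 100501 (2007).

[20] A. Chapman and S. T. Flammia, Characterization of solvable spin models via graph invariants, Quantum **4**, 278 (2020).

[21] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation* (American Mathematical Society, 2002).

[22] T. Kohler, S. Piddock, J. Bausch, and T. Cubitt, Translationally invariant universal quantum Hamiltonians in 1D, Ann. Henri Poincaré **23**, 223 (2022).
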